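# The Worst-Case Price of Feedback in Opportunistic Power Scheduling: An Exact Wideband Law for Independent Channels and a One-Half Threshold for Correlated Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much channel feedback a scheduler needs in order to retain a fraction $\rho$ of the utility that each mobile would receive under perfect channel knowledge. The utility of each link is nondecreasing in its own scalar channel state. The channel statistics are known, randomness may be shared, and feedback is measured by its expected length. For independent channels, when the base-station must select the data rates, the worst-case number of bits per mobile and sub-channel tends to

$$R(\rho)=\log_2\Big(1-\rho+\rho^{\rho}(1-\rho)^{1-\rho}\int_0^\rho t^{-\rho}(1-t)^{\rho-1}\,dt\Big)$$

as the number of sub-channels grows. Simultaneous reports attain this rate for any number of mobiles, and interaction cannot lower it, even for a single cell with concave utilities. For arbitrarily correlated channels, there is a threshold at one half. Polling retains a fraction $1/2-\epsilon$ with $6/\epsilon^2$ bits per link, while no finite rate guarantees more than $1/2$. If the set of admissible power vectors is also arbitrary, simultaneous reports of bounded rate guarantee no positive fraction.

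## I. Introduction

An opportunistic scheduler can exploit only those channel variations that are reported to it, and the reports consume uplink resources in every time-slot. Hence, the benefit of opportunistic scheduling has to be weighed against the feedback that it requires.

This trade-off is especially important in the "multi-server" systems of Lee, Mazumdar, and Shroff [1], where many interfering mobiles are served at once and each must be given an appropriate power level. In [1], the channel conditions have an arbitrary joint distribution on a finite set, which is justified by quantization. It is also argued that finer quantization reduces the duality gap caused by non-concave utilities. However, the quantized state is treated as the true state, so the utility lost through quantization is not measured. With a steep sigmoidal utility, a small error can cost a mobile its entire utility, and adding a power margin can displace another mobile. It is therefore unclear whether any fixed amount of feedback suffices for all such systems.

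Earlier work on limited feedback can be divided into two classes. In the first class, a feedback rule is designed for a particular system. Threshold, one-bit, and quantile reports for "single-server" scheduling are studied in [2], [3], [4], and power and rate adaptation from quantized states is studied in [5], [6]. In the second class, fundamental limits are sought. Rate-distortion theory is applied to a multicarrier link in [7]. In [8], the rate-distortion function for finding the best of several i.i.d. users is computed numerically. For the related problem of auctioning one item, it is shown in [9] that $k$ possible messages per bidder cause a loss of order $1/k^2$ for independent values, and that dependence makes the loss larger.

Our work is closest to [7], [8], [9]. Those works treat one link or the selection of one user. We allow any number of simultaneous transmissions and any nondecreasing utilities, and we protect each mobile separately. For independent channels, we find the worst-case trade-off in closed form for every $\rho$, in the limit of many sub-channels. For correlated channels, we find the exact limit of what bounded feedback can guarantee. To our knowledge, neither was known.

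We use several existing ideas. Reconstructing a source with its original distribution is studied in [10], [11], and a similar resampling of agents' values is used in mechanism design [12]. We convert mutual information into bits by channel simulation [13]. The analysis of our polling protocol resembles that of agreement protocols in [14], and one of our lower bounds uses the indexing argument for the greater-than problem [15].

Section II describes the system model. Section III treats independent channels, and Section IV applies the result to the constraints of [1]. Section V treats correlated channels. Section VI gives numerical values, and Section VII concludes.

## II. System Model

We consider a time-slotted downlink with $M$ mobiles and $n$ sub-channels. A *link* is a pair of a mobile and a sub-channel, so there are $L=Mn$ links. The state $X_k\ge0$ of link $k$ is its path gain divided by its noise and intercell interference. It is observed only by the corresponding mobile. We write $X=(X_1,\dots,X_L)$. As in [1], where $n=1$, the signal quality is

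$$\gamma_k=\frac{N_kX_kP_k}{\theta X_k\sum_{j\sim k}P_j+1},\tag{1}$$

where $P_k$ is the power of link $k$, $N_k$ is a constant, $\theta\ge 0$ is the orthogonality factor, and the sum is over the other links on the same sub-channel.

An *action* $a$ consists of powers with $\sum_kP_k\le P_T$ and a target signal quality $\hat\gamma_k$ (i.e., a data rate) for each link. Link $k$ receives the utility

$$f_k(a,X_k)=U_k(\hat\gamma_k)\,\mathbf 1\{\gamma_k\ge\hat\gamma_k\},\tag{2}$$

where $U_k$ is nondecreasing, continuous, and bounded, with $U_k(0)=0$. We call this system a *single cell*. A base-station that knows $X$ sets $\hat\gamma_k=\gamma_k$, which gives the utility used in [1].

Our protocols apply more generally. A *monotone system* has an arbitrary standard Borel set of actions and bounded measurable utilities $f_k(a,X_k)\ge0$ that are nondecreasing in $X_k$. This includes discrete rate tables, limits on the number of scheduled mobiles, and multi-cell networks with fixed cross gains.

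A *policy* $\pi$ is a possibly randomized map from states to actions. It gives link $k$ the expected utility $v_k=E f_k(\pi(X),X_k)$.

In a *protocol*, the base-station and the mobiles know the channel statistics and share a random seed that is independent of $X$. The base-station repeatedly puts a question to a mobile and receives one bit. Its questions, its decision to stop, and its final action $A$ are determined by the seed and the answers received. Mobiles may use private randomness. We use the following terms.

- The *rate* is the expected total number of uplink bits in a time-slot divided by $L$.
- A protocol is *simultaneous* if each mobile sends one word of a prefix-free code, based only on its own states, its private randomness, and the seed.
- A protocol *retains a fraction $\rho$* of $\pi$ if $Ef_k(A,X_k)\ge\rho v_k$ for every $k$.

*Remark 1:* With ideal rateless codes, no target is needed and (2) is replaced by $U_k(\gamma_k)$. All of our results hold for this convention too, except the exact lower bound in Theorem 1(b). For that bound, Appendix A gives a substitute that is within $\log_2e$ bits.

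Mutual information is measured in nats. Given the seed, the possible sequences of answers form a prefix-free set. Hence, for a protocol of rate $B$ and any random variable $S$ independent of the seed,

$$I(S;A)\le LB\ln2.\tag{3}$$

We also use the Donsker-Varadhan inequality. If $S'$ has the distribution of $S$ and is independent of $A$, and $F(S,A)$ is integrable, then

$$I(S;A)\ge EF(S,A)-\ln Ee^{F(S',A)}.\tag{4}$$

## III. Opportunistic Power Scheduling with Limited Feedback

Fix $0<\rho<1$. Let

$$d(t)=\rho\ln\frac\rho t+(1-\rho)\ln\frac{1-\rho}{1-t}\quad\text{for }0<t<\rho,$$

and $d(t)=0$ for $\rho\le t<1$. We define

$$Z=\int_0^1e^{d(t)}dt,\qquad p(t)=\frac{e^{d(t)}}{Z},\qquad R(\rho)=\log_2Z.$$

This is the function given in the abstract.

**Theorem 1:**

*(a) In every monotone system with independent $X_1,\dots,X_L$, a fraction $\rho$ of any policy is retained by a simultaneous protocol of rate at most*

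$$R(\rho)+\frac{\log_2(nR(\rho)+1)+5}{n}.$$

*The reports do not depend on the policy or the utilities, and $A$ has the same distribution as $\pi(X)$.*

*(b) For every $n$, $\theta\ge0$, and $B<R(\rho)$, there exist a single cell with i.i.d. states and a common concave utility, and a policy, such that no protocol of rate at most $B$ obtains a fraction $\rho$ of the total expected utility of the policy.*

We prove (a) below and (b) in Appendix A.

To see the size of $R$, note that $1-\rho\le(1-\rho)/(1-t)\le1$ for $t<\rho$ and that $\int_0^\rho(\rho/t)^\rho dt=\rho/(1-\rho)$. These give

$$\rho(1-\rho)^{1-\rho}\le(1-\rho)Z\le\rho+(1-\rho)^2\le1.$$

Hence, $R(\rho)\le\log_2\frac1{1-\rho}$, and the difference vanishes as $\rho\to1$.

### A. Synthetic Channel States

Our protocols produce a *synthetic state* $\hat X$ with exactly the distribution of $X$. The base-station then takes $A=\pi(\hat X)$, using fresh randomness in $\pi$. By monotonicity and nonnegativity,

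$$Ef_k(A,X_k)\ge E\big[f_k(\pi(\hat X),\hat X_k)\,\mathbf 1\{X_k\ge\hat X_k\}\big].\tag{5}$$

Thus, a fraction $\rho$ of every policy is retained if

$$\Pr\{X_k\ge\hat X_k\mid\hat X\}\ge\rho\quad\text{for all }k.\tag{6}$$

The next lemma provides the coupling that we need.

**Lemma 1:** *There is a pair $(S,T)$ such that both $S$ and $T$ have density $p$, $\Pr\{S\le T\mid T\}\ge\rho$, and $I(S;T)=\ln Z$.*

*Proof:* Let $T$ have density $p$. Given $T=t<\rho$, let $S$ have the density

$$\kappa(s\mid t)=\begin{cases}\rho/t,&0<s\le t,\\ (1-\rho)/(1-t),&t<s<1.\end{cases}$$

Given $T=t\ge\rho$, let $S$ be uniform on $(0,1)$. Then $\Pr\{S\le T\mid T\}=\max\{\rho,T\}$.

For $s<\rho$, the density of $S$ is

$$q(s)=\int_0^sp(t)\frac{1-\rho}{1-t}\,dt+\int_s^\rho p(t)\frac\rho t\,dt+\frac{1-\rho}{Z}.$$

Therefore,

$$q'(s)=p(s)\Big(\frac{1-\rho}{1-s}-\frac\rho s\Big)=p(s)d'(s)=p'(s).$$

Both $p$ and $q$ are continuous at $\rho$ and constant on $[\rho,1)$. Hence, $q-p$ is constant. Since both integrate to one, $q=p$.

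Finally, $E[\ln\kappa(S\mid T)\mid T]=d(T)$. Also, $Ed(T)<\infty$, because $p(t)=O(t^{-\rho})$ and $d(t)=O(\ln(1/t))$ near zero. Thus,

$$I(S;T)=E\ln\frac{\kappa(S\mid T)}{p(S)}=Ed(T)-Ed(S)+\ln Z=\ln Z.\qquad\blacksquare$$

*Proof of Theorem 1(a):* By the quantile transformation, there is a nonincreasing function $Q_k$ that maps the density $p$ to the distribution of $X_k$. The mobile draws $S_k$ from the conditional distribution of $S$ given $Q_k(S)=X_k$. Then the $S_k$ are i.i.d. with density $p$, and $X_k=Q_k(S_k)$.

We use the following result [13, Theorem 1 and Section III]. Let a pair of random variables on Polish spaces have mutual information $I<\infty$ bits. With shared randomness, an encoder that observes the first variable can send a prefix-free word of expected length at most $I+\log_2(I+1)+5$, from which a decoder generates the second variable with exactly the prescribed joint distribution.

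Each mobile applies this result, with its own independent part of the seed, to $n$ independent copies of the pair in Lemma 1. Here, $I=nR(\rho)$, which gives the stated rate. The base-station obtains $T_k$ and sets $\hat X_k=Q_k(T_k)$.

The pairs $(S_k,T_k)$ are independent over $k$. Hence, $\hat X$ has the distribution of $X$. Since $S_k\le T_k$ implies $X_k\ge\hat X_k$, (6) holds. ∎

### B. Implementation

For a single sub-channel, a scalar quantizer is nearly optimal. Its rate exceeds $R(\rho)$ by at most $1+o(1)$ bits as $\rho\to1$.

**Proposition 1:** *For $\rho\ge1/2$ and any $n$, Theorem 1(a) also holds with the rate bound $\log_2\frac1{1-\rho}+1$.*

*Proof:* Write $X_k=Q(V)$, where $Q$ is nondecreasing and $V$ is exponential with mean one. Let $\delta=2(1-\rho)$. Let $\xi$ be uniform on $(0,1)$, taken from the seed independently for each link. The mobile reports $J=\lfloor V/\delta+\xi\rfloor$.

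If $J\ge1$, the base-station sets $\hat V=\delta(J-\xi)\le V$. If $J=0$, it draws a fresh exponential variable $\hat V$. In both cases, $\hat X_k=Q(\hat V)$.

On the event $\{J\ge1\}$, the sub-probability density of $\hat V$ at $z>0$ is

$$\frac1\delta\Pr\{z\le V<z+\delta\}=\frac{1-e^{-\delta}}\delta\,e^{-z}.$$

Hence, $\hat V$ is exponential and independent of this event, whose probability is $(1-e^{-\delta})/\delta\ge1-\delta/2=\rho$. This gives (6).

Write $\log_2(1/\delta)=b+x$, where $b\ge0$ is an integer and $0\le x<1$. The mobile sends the last $b$ binary digits of $J$, followed by $\lfloor J/2^b\rfloor$ in unary (a Golomb code). Since $EJ=1/\delta$ and $2^x\le1+x$, the expected length is at most $b+1+2^x\le\log_2(1/\delta)+2$. ∎

Both protocols use only the marginal distribution of each link. They can also be combined with an adaptive scheduler. If the states are i.i.d. over time-slots and fresh seeds are used, the synthetic state sequence has the same distribution as the true one. Hence, the stochastic subgradient algorithm of [1] can be run on the synthetic states without modification. Its multipliers and actions have the same distribution as under perfect feedback. By (5) and (6), each link retains a fraction $\rho$ of its expected utility in every time-slot.

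## IV. Examples

We now consider the three constraints studied in [1]. Let $\pi$ be a policy that satisfies the constraint under perfect feedback, and let $\bar v_i$ be the expected utility that it gives to mobile $i$. The statements below hold for the protocols of Section III and, with $\rho=1/2-\epsilon$, for the polling protocol of Section V.

*A. Minimum performance constraint.* If $\bar v_i\ge C_i$, mobile $i$ receives at least $\rho C_i$. Hence, it suffices to perform admission control under perfect feedback with the requirements $C_i/\rho$.

*B. Utility based fairness constraint.* Mobile $i$ receives some expected utility $u_i\ge\rho\bar v_i$. If $u_i>0$, we replace its payload by dummy data with probability $1-\rho\bar v_i/u_i$. Each mobile then receives exactly $\rho\bar v_i$, so all utility shares are preserved.

*C. Resource based fairness constraint.* The power vector has the same distribution as under $\pi$. Hence, these constraints hold without any loss.

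## V. Correlation Issues

We now allow an arbitrary joint distribution of the states, as in [1]. The links can no longer be resampled separately, since this would change the joint distribution.

**Theorem 2:**

*(a) Let $0<\epsilon<1/2$. In every monotone system, with any distribution of $X$, a fraction $1/2-\epsilon$ of any policy is retained by a protocol in which each link sends at most $6/\epsilon^2$ bits in expectation. The action $A$ has the same distribution as $\pi(X)$.*

*(b) For every $\rho>1/2$, $\theta\ge0$, and $B<\infty$, there exist a single cell with $M=2$ and $n=1$, and a policy, such that no protocol of rate at most $B$ obtains a fraction $\rho$ of the total expected utility of the policy.*

The idea for (a) is as follows. If $\hat X$ is drawn from the conditional distribution of $X$ given the answers, then $X_k\ge\hat X_k$ with probability at least $1/2$, by symmetry. This is not yet enough, because the utility in (5) may be concentrated on large values of $\hat X_k$. We poll a link whenever this happens. An answer from one link can create the same difficulty for another, but a separate potential function bounds the number of polls of each link.

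*Proof of (a):* Links with $v_k=0$ are never polled. For the other links, let

$$W_k(X)=\frac{E[f_k(\pi(X),X_k)\mid X]}{v_k},$$

so that $W_k\ge0$ and $EW_k=1$. Let $\delta=\epsilon/2$. A subscript $\tau$ denotes conditioning on the answers received so far, and $m_k=E_\tau W_k$.

As long as there exist a link $k$ and a threshold $x$ with

$$\mathrm{Cov}_\tau\big(W_k,\mathbf 1\{X_k>x\}\big)>\delta(1+m_k),\tag{7}$$

the base-station picks such a pair and asks whether $X_k>x$. When no such pair exists, it draws $\hat X$ from the conditional distribution of $X$ given the answers and takes $A=\pi(\hat X)$.

We first bound the number of polls. The sequence of values of $m_k$ is a martingale. By concavity, no poll increases $\ln(1+m_k)$ in conditional expectation.

Suppose that link $k$ itself is polled and $m_k$ changes to $m_k'$. Let $Y=(m_k'-m_k)/(1+m_k)>-1$ and $Y^-=\max\{-Y,0\}$. Then $E_\tau Y=0$. Further, $E_\tau Y^-$ is the covariance in (7) divided by $1+m_k$, so it exceeds $\delta$. Since $\ln(1+y)\le y-(y^-)^2/2$ for $y>-1$,

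$$E_\tau\ln(1+m_k')-\ln(1+m_k)=E_\tau\ln(1+Y)\le-\delta^2/2.$$

The quantity $\ln(1+m_k)$ starts at $\ln2$ and is never negative. Hence, the expected number of polls of link $k$ is at most $2\ln2/\delta^2<6/\epsilon^2$. In particular, the protocol stops with probability one, and $\hat X$ has the distribution of $X$.

We next bound the utility. Given the final answers, $X$ and $\hat X$ are i.i.d. Let $F$ be the conditional distribution function of $X_k$. Since (7) fails, we have, for every $x$,

$$E_\tau\big[W_k(\hat X)\mathbf 1\{\hat X_k\le x\}\big]\ge m_kF(x)-\delta(1+m_k).$$

We average over $x=X_k$ and use $E_\tau F(X_k)\ge1/2$. We then average over the answers and use $Em_k=1$. This yields

$$E\big[W_k(\hat X)\mathbf 1\{\hat X_k\le X_k\}\big]\ge\tfrac12-2\delta=\tfrac12-\epsilon,$$

and (5) completes the proof. ∎

*Proof of (b):* Let $P_T=1$ and $N_1=N_2=N$. Let $S$ be uniform on $(0,1)$, and set

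$$X_1=\frac1{NS},\qquad X_2=\frac1{N(1-S)}.$$

For a small $\eta>0$, let both utilities be $0$ below $1-\eta$, $1$ above $1-\eta/2$, and linear in between. With the powers $(S,1-S)$, both signal qualities tend to one as $N\to\infty$. Hence, for large $N$, there is a policy with total expected utility at least $2-\eta$.

Under any protocol, $\gamma_k\le NX_kP_k$. Thus, both mobiles receive positive utility only if $P_1>(1-\eta)S$ and $P_2>(1-\eta)(1-S)$. Since $P_1+P_2\le1$, this requires $|P_1-S|<\eta$. Let $q$ be the probability of the last event. With an independent copy of $S$, its probability would be at most $2\eta$. Applying (3) and (4) with $F=\ln(1/\eta)\mathbf 1\{|P_1-S|<\eta\}$ gives

$$q\ln(1/\eta)\le2B\ln2+\ln3.$$

The protocol obtains at most $1+q$, and $(1+q)/(2-\eta)\to1/2$ as $\eta\to0$. ∎

The protocol in Theorem 2(a) is interactive. For general monotone systems, this cannot be avoided.

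**Theorem 3:** *For every $\rho>0$ and $B<\infty$, there exist a monotone system with $n=1$ and finitely many states, and a policy, such that no simultaneous protocol of rate at most $B$ obtains a fraction $\rho$ of the total expected utility of the policy. The system has the utilities $\mathbf 1\{X_kP_k\ge1\}$ and a finite set of admissible power vectors.*

*Proof:* See Appendix B. ∎

## VI. Numerical Results

Table I lists values of $R(\rho)$, obtained by evaluating its defining integral, together with the bound of Proposition 1.

**TABLE I.** Feedback rates for independent channels (bits per link and time-slot).

| Fraction $\rho$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 | 0.99 |
|---|---|---|---|---|---|---|
| $R(\rho)$ | 0.008 | 0.062 | 0.362 | 1.315 | 2.876 | 6.563 |
| Proposition 1 | – | – | 2 | 3 | 4.322 | 7.644 |

With many sub-channels, the worst-case cost of half of the utility is $\log_2(1/2+\pi/4)$ bits per link. The largest fraction that one bit per link can guarantee lies between 69% and 70%. At high rates, each additional bit approximately halves the worst-case loss.

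## VII. Conclusion

We have determined what bounded feedback can guarantee uniformly over monotone systems. With independent channels, every fraction $\rho<1$ can be retained, and its worst-case cost tends to $R(\rho)$ as the number of sub-channels grows. With arbitrary correlation, the supremum of the fractions that can be guaranteed is $1/2$ with polling and $0$ with simultaneous reports. The achievability results require no concavity and do not degrade with the number of mobiles.

Some questions remain. We have not determined the exact rate for a fixed $n$, or the best dependence on $\epsilon$ in Theorem 2(a). The polling protocol needs the joint channel distribution, and we make no claim about its computational cost. We also do not know whether Theorem 3 holds when the only constraint is on the total power.

## Appendix A: Proof of Theorem 1(b)

We construct a cell in which every action satisfies an exponential inequality, and then apply (4).

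*The channel.* Let $\psi(t,\omega)=\ln(1-t+te^{\omega})$. For $0<t<\rho$, define

$$w(t)=\ln\frac{\rho(1-t)}{(1-\rho)t},\qquad c(t)=\ln\frac{1-t}{1-\rho},\qquad g(t)=\exp\int_t^\rho\frac{\rho-r}{r(1-r)c(r)}\,dr.$$

The integrand is positive and stays bounded as $r\to\rho$, so $g$ is finite and strictly decreasing on $(0,\rho)$. On $[\rho,1)$, let $w=c=g=0$. Direct substitution gives

$$\psi(t,w(t))=c(t),\qquad \rho w(t)-c(t)=d(t).\tag{8}$$

Let $S_1,\dots,S_L$ be i.i.d. with density $p$, let $N_k=N$, and set $X_k=g(S_k)/N$. The means $\bar w=Ew(S_k)$ and $\bar c=Ec(S_k)$ are finite. Fix $\eta>0$ and let $P_T=L(\bar c+\eta)$.

*The utility.* For $\omega\ge0$, let

$$\Gamma(\omega)=\sup_{0<t<\rho}g(t)\psi(t,\omega).$$

We claim that

$$\Gamma(w(s))=g(s)c(s),\qquad0<s<\rho.\tag{9}$$

Let $\chi(z)=(1-e^{-z})/z$, which is strictly decreasing for $z>0$. For $\omega>0$,

$$t\,\frac{\partial}{\partial t}\ln\psi(t,\omega)=\chi(\psi(t,\omega)).$$

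Since $1-e^{-c(t)}=(\rho-t)/(1-t)$, we also have $t(\ln g)'(t)=-\chi(c(t))$. By (8),

$$t\,\frac{\partial}{\partial t}\ln\big(g(t)\psi(t,\omega)\big)=\chi(\psi(t,\omega))-\chi(\psi(t,w(t))).$$

The right side has the sign of $w(t)-\omega$. The function $w$ decreases from $\infty$ to $0$ on $(0,\rho)$. Hence, for $\omega=w(s)$, the supremum is attained at $t=s$, which proves (9).

It follows that $\Gamma$ is finite and positive on $(0,\infty)$, with $\Gamma(0)=0$. It is convex, as a supremum of convex functions. Therefore, it is a continuous increasing bijection of $[0,\infty)$, and $U=\Gamma^{-1}$ is concave and increasing. Every link has the utility $\min\{U,b\}$, where $b$ is a large constant.

*The policy.* The state determines $c(S_k)$. Allocate $P_k=c(S_k)$ if these powers sum to at most $P_T$, and zero power otherwise. Set $\hat\gamma_k=\gamma_k$.

When the powers are allocated, $\gamma_k$ increases to $g(S_k)c(S_k)$ as $N\to\infty$. By (9) and monotone convergence, as $N,b\to\infty$,

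$$v_k\to E\Big[w(S_k)\,\mathbf 1\Big\{\sum_jc(S_j)\le P_T\Big\}\Big].$$

By the law of large numbers, the right side tends to $\bar w$ as $M\to\infty$. We choose first $M$, and then $N$ and $b$, so that $v_k\ge\bar w-\eta$ for all $k$.

*An inequality for all actions.* We claim that, for every action $a$ and link $k$,

$$\int_0^1\exp\{f_k(a,g(s)/N)\}\,ds\le e^{P_k}.\tag{10}$$

Let $\omega=U(\hat\gamma_k)$. If $\omega=0$, the claim is immediate. Otherwise, since $\gamma_k\le g(s)P_k$,

$$f_k(a,g(s)/N)\le\omega\,\mathbf 1\{g(s)P_k\ge\Gamma(\omega)\}.$$

The indicator equals one on an interval with endpoints $0$ and $t$, for some $0\le t\le\rho$. For $0<s<t$, we have $g(s)P_k\ge\Gamma(\omega)\ge g(s)\psi(s,\omega)$. By continuity, $P_k\ge\psi(t,\omega)$, and this also holds if $t=0$. The integral in (10) is at most $1-t+te^\omega=e^{\psi(t,\omega)}$, which proves the claim.

*The lower bound.* Apply (4) to $S_k$ with

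$$F(s,a)=f_k(a,g(s)/N)-P_k-\ln p(s).$$

By (10), $Ee^{F(S',A)}\le1$. By (8), $E\ln p(S_k)=\rho\bar w-\bar c-\ln Z$. Hence,

$$I(S_k;A)\ge Ef_k(A,X_k)-EP_k-\rho\bar w+\bar c+\ln Z.$$

Since the $S_k$ are independent, $\sum_kI(S_k;A)\le I(S_1,\dots,S_L;A)$. Suppose that a protocol of rate at most $B$ obtains a total expected utility of at least $\rho\sum_kv_k$. Averaging over $k$ and using (3) and the power limit, we get

$$B\ln2\ge\rho(\bar w-\eta)-(\bar c+\eta)-\rho\bar w+\bar c+\ln Z\ge\ln Z-2\eta.$$

For small $\eta$, this contradicts $B<R(\rho)$. ∎

*Remark 2:* For the rateless convention of Remark 1, let $\theta=0$, $N=1$, and $\lambda=1/(1-\rho)$. Take the step utility $\lambda\mathbf 1\{\gamma\ge1\}$, and let $w(s)=\lambda$, $c(s)=\psi(s,\lambda)$, and $g=1/c$ on $(0,1)$. The power $c(s)$ yields the utility $w(s)$. Further, (10) holds, because the link succeeds exactly when $\psi(s,\lambda)\le P_k$. With $p$ proportional to $e^{\rho w-c}$, the same argument gives the lower bound

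$$\log_2\int_0^1e^{\rho w(s)-c(s)}ds=\log_2\frac{\lambda e^{\rho\lambda}}{e^\lambda-1}\ge\log_2\frac1{e(1-\rho)}\ge R(\rho)-\log_2e.$$

## Appendix B: Proof of Theorem 3

We construct a system in which the base-station must learn whether states exceed thresholds that the mobiles do not know.

Fix a rational $\beta$ with $0<\beta<\min\{\rho,1\}/22$. Choose an integer $r$ such that

$$\Pr\{\mathrm{Bin}(r,\beta)>2\beta r\}\le\beta^3/2,\qquad\Pr\{\mathrm{Bin}(r,\beta^2)>2\beta^2r\}\le\beta^3/2.$$

Then choose an integer $\Lambda\ge1$ with $2\sqrt{rB/\Lambda}\le\beta^2$.

*One group.* A group has $r$ links. Its *pattern* $\phi$ consists of independent triples $(o_l,t_l,z_l)$, $l=1,\dots,r$. Here, $o_l$ is a Bernoulli($\beta$) bit, $t_l$ is independent and uniform on $\{1,\dots,\Lambda\}$, and $z_l$ is a string of $t_l-1$ independent Bernoulli($\beta$) bits. Link $l$ is *active* in $\phi$ if $o_l=1$. Its threshold $\vartheta_l$ is the integer with the $\Lambda$ binary digits $(z_l,1,0,\dots,0)$, most significant digit first.

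Given $\phi$, draw one Bernoulli($\beta$) bit $Y$ for the whole group. Let $x_l$ be the $\Lambda$-digit integer whose digits are $z_l$, then $Y$, and then fresh Bernoulli($\beta$) bits. The state is $X_l=o_lx_l$. Thus, $X_l\ge\vartheta_l$ if and only if $o_l=Y=1$.

*The system.* The pattern probabilities are rational. Hence, there are arbitrarily long lists $\phi_1,\dots,\phi_K$ whose empirical distribution is exactly the pattern distribution. The system has $H=K!$ groups, one for each permutation $h$ of $\{1,\dots,K\}$. A *key* $j$ is drawn uniformly from $\{1,\dots,K\}$. Given $j$, the groups are generated independently, with the pattern $\phi_{h(j)}$ and the bit $Y_h$ for group $h$.

An action selects a key $j'$ and at most $2\beta H$ groups. Link $l$ of a selected group $h$ receives the power $o_l/\vartheta_l$ computed from $\phi_{h(j')}$. All other links receive zero power.

*Perfect feedback.* Consider the policy that maximizes the total utility in each state. It does at least as well as taking $j'=j$ and selecting all groups with $Y_h=1$, whenever there are at most $2\beta H$ of them. Hence, for large $K$, its total expected utility is at least $\beta^2rH/2$.

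*A wrong key.* Suppose that $j'\ne j$. A link can succeed only if it is active in both $\phi_{h(j)}$ and $\phi_{h(j')}$. For a uniform $h$, these patterns are sampled from the list without replacement. Thus, any event concerning them has at most twice the probability that it has for independent patterns. It follows that at most $\beta^3H$ groups have more than $2\beta^2r$ links active in both. The total utility is therefore at most

$$2\beta H\cdot2\beta^2r+\beta^3Hr=5\beta^3rH.\tag{11}$$

*The correct key.* Consider a simultaneous protocol of rate at most $B$. All information quantities below are conditioned on the seed. Fix a group $h$. Let $\sigma_1,\dots,\sigma_r$ be its messages, and let $\ell_h$ be their expected total length.

The digits of $x_l$ are i.i.d. whatever the value of $t_l$, so $(o_l,x_l,\sigma_l)$ is independent of $t_l$. The bit $Y_h$ is digit $t_l$ of $x_l$, and $z_l$ consists of the preceding digits. The chain rule therefore gives

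$$I(Y_h;\sigma_l\mid\phi)=I(Y_h;\sigma_l\mid o_l,t_l,z_l)=\frac1\Lambda I(x_l;\sigma_l\mid o_l).$$

The messages are independent given $(Y_h,\phi)$, and each is prefix-free. Hence,

$$I(Y_h;\sigma_1,\dots,\sigma_r\mid\phi)\le\sum_lI(Y_h;\sigma_l\mid\phi)\le\frac{\ell_h\ln2}\Lambda.$$

Let $q_h$ be the probability that $Y_h=1$ given the key, the seed, and all messages in the system. Since the groups are independent given the key and the seed, $q_h$ depends only on the seed and on the pattern and messages of group $h$. By Pinsker's inequality, $E|q_h-\beta|\le\sqrt{\ell_h/\Lambda}$.

Let $C_h$ indicate that $j'=j$ and that group $h$ is selected. It is determined by the key, the seed, and the messages. Using $\sum_hC_h\le2\beta H$ and $\sum_h\ell_h\le rHB$, we obtain

$$\sum_hE[C_hY_h]=\sum_hE[C_hq_h]\le2\beta^2H+H\sqrt{rB/\Lambda}\le\tfrac52\beta^2H.$$

For every key, at most $\beta^3H/2$ groups have more than $2\beta r$ active links. Hence, the expected utility obtained on the event $\{j'=j\}$ is at most

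$$2\beta r\cdot\tfrac52\beta^2H+\tfrac12\beta^3Hr\le6\beta^3rH.\tag{12}$$

By (11) and (12), the protocol obtains at most $11\beta^3rH$. This is at most a fraction $22\beta<\rho$ of the utility under perfect feedback. ∎
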